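# A semi-smooth Newton method for control-affine DAE optimal control problems with regular state constraints of arbitrary order

Claude

*Autonomous unpublished manuscript*

**Abstract** We construct a semi-smooth Newton method in function space for optimal control problems with a differential-algebraic equation (DAE) of index two, mixed constraints and pure state constraints of arbitrary order. The constraints are not regularized and no switching structure is prescribed. We assume control-affine dynamics and constraints, a cost that is quadratic and strictly convex in the control, constraints of full rank, a fixed and strictly feasible initial state, and a free final state. Convexity in the state is not needed. A Newton step requires a projection involving only chains of integrators, and one linear boundary value problem. The generalized Jacobian contains a curvature term, without which convergence can be merely linear.

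We prove local Q-superlinear convergence in $L^2$ under a strong second-order condition, provided that each contact point of a constraint of order at least two is a non-degenerate touch point or an accumulation point of the support of the multiplier. Infinitely many junctions are allowed, as in Robbins' chattering solution. For a feasible starting point whose level set is bounded and has states in a compact set, a globalized method has strong accumulation points, all of them stationary. It converges superlinearly if one of them satisfies the local assumptions.

**Keywords** Optimal control · Semi-smooth Newton method · Differential-algebraic equations · Higher-order state constraints · Global convergence

**Mathematics Subject Classification (2020)** 49M15 · 49J52 · 49K15

## 1 Introduction

A state constraint has order $m$ if the control first appears in its $m$-th time derivative. Obstacles for a mechanical multibody system typically have order two, and actuator dynamics raise the order further. While such a constraint is active, the motion obeys a DAE of index $m+1$. We consider the following optimal control problem (OCP): minimize

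$$\Phi(x(1))+\int_0^1 f_0(x(t),y(t),u(t))\,dt$$

with respect to $x\in W^{1,2}([0,1],\mathbb R^{n_x})$, $y\in L^2([0,1],\mathbb R^{n_y})$ and $u\in L^2([0,1],\mathbb R^{n_u})$, subject to

$$x'=f(x,y,u),\qquad 0=g(x),\qquad x(0)=x_0, \tag{1}$$

$$c_i(x,y,u)\in D_i\quad(i\in I_c),\qquad s_i(x)\ge 0\quad(i\in I_s). \tag{2}$$

The index sets are finite and disjoint, the $D_i$ are closed intervals with non-empty interior, and $s_i$ has order $m_i\ge1$. We put $I_2:=\{i\in I_s\mid m_i\ge2\}$. The inner product and norm of $U:=L^2([0,1],\mathbb R^{n_u})$ are denoted by $(\cdot,\cdot)$ and $\|\cdot\|$.

For mixed constraints alone, Gerdts [6] and Gerdts and Kunkel [8] write the minimum principle as a non-smooth equation and apply the semi-smooth Newton method in the framework of Ulbrich [18]. Each step is a linear boundary value problem, and the sequence of active arcs need not be known. A recent implementation by Riccati equations is due to Jones et al. [14]. This approach needs multipliers that are functions, whereas those of state constraints are measures. The usual remedy is to regularize the problem, see Ito and Kunisch [11] and Gerdts and Hüpping [7]. Without regularization, the iteration counts of active set methods can grow under mesh refinement, see Papadopoulos and Hintermüller [16].

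Three other approaches are close to ours. The Lagrange-Newton method of Alt and Malanowski [1] treats first-order constraints and solves a state constrained linear-quadratic problem with the full dynamics in every step. Shooting methods, analyzed by Bonnans and Hermant [2,3], need a known finite sequence of junctions. Robbins [17] showed that for order three such a sequence need not exist. Finally, Christof and Wachsmuth [4,5] proved that solution maps of obstacle problems in $H^1$, the analogue of order one, are semi-smooth, and used them inside a Newton method. Their proofs rest on pointwise convexity and polyhedricity. They point out in [5], Remark 3.9, that non-polyhedric sets produce a curvature term whose variation is hard to control.

The case $m_i\ge2$ is of this kind. A perturbation moves the touch points, so difference quotients of the multiplier converge to derivatives of point masses, and infinitely many touch points may appear or vanish. To our knowledge, no superlinearly convergent semi-smooth Newton method in function space has been available for this case.

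We write the necessary conditions as

$$F(w):=w-S(w)=0,$$

where $S$ is a weighted projection, and give an explicit generalized Jacobian of $F$. Its analysis rests on one observation. At an accumulation point of the support of the multiplier, all relevant variations vanish together with $m_i-1$ derivatives, so they can be cut off. Only finitely many touch points then remain, and these can be followed explicitly.

For the class of problems in Assumption 1 (control-affine, quadratic in the control, full rank) we obtain the following.

1. $F$ is semi-smooth from $L^2$ to $L^2$ at every stationary point with non-degenerate touch points in the sense of Assumption 2 (Theorem 1).
2. If a strong second-order condition also holds, Newton's method converges locally Q-superlinearly. Under strict complementarity this condition is equivalent to quadratic growth (Theorems 2 and 3).
3. From a feasible starting point with a level set as in Theorem 4, a globalized method has strong accumulation points and all are stationary. It eventually takes only Newton steps if one of them satisfies the local assumptions (Theorems 4 and 5).

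Throughout, projections and differential equations are assumed to be solved exactly. Discretization is not analyzed.

Section 2 defines the method and proves semi-smoothness and local convergence. Section 3 treats the search direction and uniform non-singularity. Section 4 contains the globalization and Section 5 gives examples.

## 2 Semi-Smoothness and Local Convergence

**Assumption 1** The data are of class $C^\infty$ for $x$ in an open set $\Omega\ni x_0$, and only states with values in $\Omega$ are admitted. We have $g(x_0)=0$ and $s_i(x_0)>0$ for $i\in I_s$. For every $x\in\Omega$:

(i) $f$ and the $c_i$ are affine in $(y,u)$, and $f_0$ is a polynomial of degree at most two in $(y,u)$.

(ii) $g_x'f_y'$ is non-singular. Hence $g_x'f=0$ has a unique solution $y=Y(x,u)$, which is affine in $u$.

(iii) Let $s_i^{[0]}:=s_i$ and $s_i^{[j+1]}:=(s_i^{[j]})_x'f(x,Y(x,u),u)$. The functions $s_i^{[j]}$ with $j<m_i$ do not depend on $u$, and the affine map $u\mapsto w$ given by

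$$w_i=c_i(x,Y(x,u),u)\quad(i\in I_c),\qquad w_i=s_i^{[m_i]}(x,u)\quad(i\in I_s)$$

is a bijection of $\mathbb R^{n_u}$.

(iv) The Hessian of $u\mapsto f_0(x,Y(x,u),u)$ is positive definite.

Like the rank condition in [8], Section 2, condition (iii) concerns all constraints, active or not. If there are fewer constraints than controls, functions $c_i$ with $D_i=\mathbb R$ have to be added.

Since $g(x_0)=0$, the algebraic equation in (1) is equivalent to $y=Y(x,u)$. We take $w$ as the new control, compare Jacobson and Lele [12]. The dynamics and the running cost become

$$x'=A(x)+B(x)w,\qquad \ell(x)+r(x)^\top w+\tfrac12w^\top R(x)w,$$

with smooth coefficients and $R(x)$ symmetric and positive definite. Let $\mathcal O\subset U$ be the set of controls whose state exists in $\Omega$ on $[0,1]$. Let $J(w)$ be the cost, with $J:=\infty$ outside $\mathcal O$. The Hamilton function and the adjoint are defined by

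$$H:=\ell+r^\top w+\tfrac12w^\top Rw+\lambda^\top(A+Bw),\qquad \lambda'=-H_x'^\top,\quad \lambda(1)=\Phi'(x(1))^\top .$$

The usual adjoint calculation gives

$$\nabla J(w)=R_ww+b_w,\qquad R_w:=R(x(\cdot)),\quad b_w:=r(x(\cdot))+B(x(\cdot))^\top\lambda(\cdot). \tag{3}$$

**Lemma 1** *Let Assumption 1 hold.*

*(a) $\mathcal O$ is open, and $w\mapsto R_w\in W^{1,2}$ and $w\mapsto b_w\in W^{1,1}$ are continuously differentiable. $J$ is twice continuously differentiable on $\mathcal O$, and $K_w:=\nabla^2J(w)-R_w$ is compact on $U$.*

*(b) Let $\mathcal L\subset\mathcal O$ be bounded, with states in a compact subset of $\Omega$. Then for some $\varrho>0$ the $\varrho$-neighborhood of $\mathcal L$ lies in $\mathcal O$. On it, $R_w\in W^{1,2}$, $b_w\in W^{1,1}$ and $\nabla^2J(w)$ are bounded, and $R_w\ge\alpha I$ with a constant $\alpha>0$.*

*Proof* The expressions $A+Bw\in L^2$ and $H_x'\in L^1$ are polynomials in $w$ of degree at most one and two, respectively. Their coefficients depend smoothly on $(x,\lambda)$ in the supremum norm. Linear initial value problems with integrable coefficients are uniquely solvable. By the implicit function theorem, $\mathcal O$ is open and $x\in W^{1,2}$, $\lambda\in W^{1,1}$ depend smoothly on $w$. Differentiation of (3) yields

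$$K_wp=(R_w'p)w+b_w'p,$$

where the primes denote derivatives with respect to $w$. This operator is compact because the embeddings $W^{1,2}\subset C([0,1])$ and $W^{1,1}\subset L^2$ are compact.

In (b), Gronwall's lemma gives $\|x_w-x_{\bar w}\|_\infty\le M\|w-\bar w\|$ for $\bar w\in\mathcal L$, as long as $x_w$ stays in a fixed compact neighborhood of the given states. This provides $\varrho$. The remaining bounds follow from Gronwall's lemma for the linear equations satisfied by $\lambda$ and by the derivatives of $x$ and $\lambda$ with respect to $w$. ∎

Let $W_m$ be the space of all $\phi\in W^{m,2}([0,1],\mathbb R)$ with $\phi(0)=\dots=\phi^{(m-1)}(0)=0$, normed by $\|\phi^{(m)}\|_{L^2}$. For $i\in I_s$ and $p\in U$ let $\Lambda_ip\in W_{m_i}$ be the $m_i$-fold integral of $p_i$. Then

$$s_i(x(\cdot))=\pi_i+\Lambda_iw \tag{4}$$

with a polynomial $\pi_i$ that depends only on $x_0$ and satisfies $\pi_i(0)>0$. Thus OCP amounts to minimizing $J$ over the closed convex set

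$$C:=\{w\in U\mid w_i(t)\in D_i\text{ a.e. }(i\in I_c),\ \ \pi_i+\Lambda_iw\ge0\ (i\in I_s)\}.$$

For large $M$ we have $\pi_i+Mt^{m_i}>0$ on $[0,1]$. This is Slater's condition, so the chain rule of convex analysis describes the normal cone. For $\omega\in C$, the inclusion $\nu\in N_C(\omega)$ means that $\nu_i(t)\in N_{D_i}(\omega_i(t))$ a.e. for $i\in I_c$, and that for $i\in I_s$

$$\nu_i(t)=-\int_{(t,1]}\frac{(s-t)^{m_i-1}}{(m_i-1)!}\,d\mu_i(s),\qquad\text{i.e.}\quad \int_0^1\nu_ip_i\,dt=-\int\Lambda_ip\,d\mu_i. \tag{5}$$

Here $\mu_i\ge0$ is a uniquely determined finite measure supported in the zero set of $v_i:=\pi_i+\Lambda_i\omega$. We call $w_*\in C\cap\mathcal O$ *stationary* if $-\nabla J(w_*)\in N_C(w_*)$. Every local minimizer is stationary.

For $w\in\mathcal O$ we freeze the state and the adjoint and minimize the integral of $H$ over $C$:

$$S(w):=\operatorname*{argmin}_{\omega\in C}\ \tfrac12(R_w\omega,\omega)+(b_w,\omega),\qquad \nu(w):=-R_wS(w)-b_w\in N_C(S(w)). \tag{6}$$

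The zeros of $F(w):=w-S(w)$ are exactly the stationary points. The functions $v_i$ and measures $\mu_i$ *associated with $w$* are always those of the pair $(S(w),\nu(w))$.

**Remark 1** Problem (6) is not pointwise, but it contains no dynamics other than (4), and its size does not depend on $n_x$. Components with $D_i=\mathbb R$ can be eliminated pointwise. If a single state constraint is the only inequality, a scalar obstacle problem remains: minimize $\int\rho(t)(v^{(m)}-h)^2dt$ over $v\ge0$ with given initial values, for a known weight $\rho>0$ and a known $h$.

If $R_w\ge\alpha I$, the monotonicity of $N_C$ gives

$$\alpha\|S(w)-S(\bar w)\|\le\|R_w-R_{\bar w}\|_\infty\|S(\bar w)\|+\|b_w-b_{\bar w}\|. \tag{7}$$

Hence $S$, $\nu$ and $F$ are locally Lipschitz continuous. We also need pointwise information. The jump argument in the next proof is classical, see Jacobson et al. [13].

**Lemma 2** *Let Assumption 1 hold. Then $S(w)$ is continuous on $(0,1)$. If $w^n\to w$ in $\mathcal O$, then $S(w^n)\to S(w)$ locally uniformly on $(0,1)$. In particular, for $i\in I_2$ the associated functions $v_i''$ are continuous and converge locally uniformly on $(0,1)$.*

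*Proof* Let $\omega=S(w)$, and let $\tilde\nu$ be $\nu(w)$ with the components in $I_c$ set to zero. For a.e. $t$, the vector $\omega(t)$ minimizes

$$\tfrac12z^\top R_w(t)z+(b_w(t)+\tilde\nu(t))^\top z\quad\text{subject to } z_i\in D_i\ (i\in I_c).$$

This minimizer depends continuously on the coefficients. By (5), each $\tilde\nu_i$ is non-decreasing, and it is continuous unless $m_i=1$. Hence $\omega$ has one-sided limits. By monotonicity of the normal cones $N_{D_i}$, its jump $[\omega]$ at $t\in(0,1)$ satisfies

$$[\omega]^\top R_w(t)[\omega]\le-[\tilde\nu]^\top[\omega]=-\sum_{m_i=1}\mu_i(\{t\})[\omega_i].$$

If $m_i=1$ and $\mu_i(\{t\})>0$, then $v_i$ has a minimum at $t$, so $[\omega_i]=[v_i']\ge0$. Therefore $[\omega]=0$. By (6), $\tilde\nu$ is continuous as well.

Monotone functions that converge in $L^2$ to a continuous function converge locally uniformly on $(0,1)$. This applies to $\tilde\nu(w^n)$. Since $R_{w^n}$ and $b_{w^n}$ converge uniformly, the second assertion follows from the pointwise characterization. ∎

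For $w\in\mathcal O$ and $\varepsilon>0$ we define a self-adjoint operator $Q=Q_{w,\varepsilon}$ on $U$ by

$$(Qp,p):=\frac1\varepsilon\sum_{i\in I_c}\int_{\{\nu_i(w)\ne0\}}p_i^2\,dt+\frac1\varepsilon\sum_{i\in I_s}\int(\Lambda_ip)^2d\mu_i+\sum_{i\in I_2}\int_{(0,1)}\frac{((\Lambda_ip)')^2}{v_i''+\varepsilon}\,d\mu_i. \tag{8}$$

Since $v_i''\ge0$ at interior zeros of $v_i$, the operator $Q$ is bounded and positive semi-definite. The last sum is the curvature term. The generalized Jacobian is

$$V_{w,\varepsilon}:=I+(R_w+Q)^{-1}K_w=(R_w+Q)^{-1}(\nabla^2J(w)+Q). \tag{9}$$

The parameter $\varepsilon$ enters only the Jacobian. It does not change the equation $F(w)=0$.

**Algorithm 1 (Local Method)**

(0) Choose $w^0\in\mathcal O$ and set $k=0$.

(1) Compute $F(w^k)$. If $F(w^k)=0$, stop.

(2) Choose $0<\varepsilon_k\le\|F(w^k)\|^2$ and solve $V_{w^k,\varepsilon_k}d^k=-F(w^k)$.

(3) Set $w^{k+1}=w^k+d^k$, increase $k$ by one, and go to (1).

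Now let $w_*$ be stationary, with $\nu_*:=\nu(w_*)$ and associated $v_{*,i}$, $\mu_{*,i}$. For $i\in I_s$ let

$$Z_i:=\{t\mid v_{*,i}(t)=0\},\qquad \Sigma_i:=\operatorname{supp}\mu_{*,i},$$

and let $E_i$ be the set of accumulation points of $\Sigma_i$. The elements of $T_i:=Z_i\setminus E_i$ are called *touch points*.

**Assumption 2** For every $i\in I_2$ and $t\in T_i$ we have $v_{*,i}''(t)>0$ if $t<1$, and $v_{*,i}'(1)<0$ if $t=1$.

Under this assumption we put, for $i\in I_2$ and $t\in T_i$,

$$\kappa_i(t):=\frac{\mu_{*,i}(\{t\})}{v_{*,i}''(t)}\quad(t<1),\qquad \kappa_i(1):=0 .$$

**Remark 2** Assumption 2 does not restrict mixed or first-order constraints, nor the sets $E_i$. There may be infinitely many touch points, they may have zero mass, and $v_{*,i}''$ need not be bounded away from zero on $T_i$. For $i\in I_2$ the assumption does exclude boundary arcs on which the multiplier vanishes.

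We need a standard cut-off lemma. For a compact set $E\subset[0,1]$ choose smooth functions $0\le\chi_k\le1$ with $\chi_k=0$ where $\operatorname{dist}(t,E)\le1/k$, with $\chi_k=1$ where $\operatorname{dist}(t,E)\ge3/k$, and with $|\chi_k^{(j)}|\le C_jk^j$. For $E=\emptyset$ let $\chi_k=1$.

**Lemma 3** *If $\phi\in W_m$ and $\phi=\dots=\phi^{(m-1)}=0$ on $E$, then $\chi_k\phi\to\phi$ in $W_m$.*

*Proof* Let $E^k$ be the $3/k$-neighborhood of $E$ in $[0,1]$. The set $E^k\setminus E$ splits into disjoint intervals of length at most $3/k$, each with an end point in $E$. Poincaré's inequality on these intervals gives

$$\|\phi^{(j)}\|_{L^2(E^k)}\le(3/k)^{m-j}\|\phi^{(m)}\|_{L^2(E^k)}.$$

By Leibniz' rule, the norm of $(1-\chi_k)\phi$ is at most a constant times $\|\phi^{(m)}\|_{L^2(E^k)}$. This tends to zero because $\phi^{(m)}=0$ a.e. on $E$. ∎

The next lemma is the core of the analysis. Part (a) will give strong convergence of difference quotients. Part (b) says that these quotients are asymptotically in the graph of $Q$. It is expressed by testing with that graph, in the spirit of Gfrerer and Outrata [9].

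**Lemma 4** *Let Assumptions 1 and 2 hold. Let $w^n\to w_*$ and $\tau_n:=\|w^n-w_*\|>0$, and suppose that*

$$p^n:=\frac{S(w^n)-w_*}{\tau_n}\rightharpoonup p,\qquad \xi^n:=\frac{\nu(w^n)-\nu_*}{\tau_n}\rightharpoonup\xi\quad\text{in }U.$$

*(a) Then $(\xi,p)\le\liminf(\xi^n,p^n)$.*

*(b) Suppose in addition that both sequences converge strongly. Let $0<\varepsilon_n=o(\tau_n)$ and $Q_n:=Q_{w^n,\varepsilon_n}$. If $z^n\rightharpoonup z$ and $Q_nz^n\rightharpoonup\zeta$, then $(\zeta,p)=(\xi,z)$.*

*Proof* The operator $Q_n$ acts componentwise. It therefore suffices to treat one index $i$, which we omit.

*Step 1: mixed constraints.* Write $\omega^n=S(w^n)$ and $\nu^n=\nu(w^n)$, and put

$$A_n:=\{\nu^n\ne0\},\qquad G_n:=\{\nu^n\ne0,\ \omega^n\ne w_*\}\cup\{\nu^n=0,\ \nu_*\ne0\}.$$

On $A_n$ the function $\omega^n$ equals an end point of $D$. Along any subsequence for which $\omega^n$ and $\nu^n$ converge a.e., almost every $t$ therefore lies in only finitely many $G_n$. Hence the measure of $G_n$ tends to zero, and setting $p^n$ and $\xi^n$ to zero on $G_n$ does not change their weak limits.

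On $\{\nu_*\ne0\}\setminus G_n$ we have $p^n=0$. On $\{\nu_*=0\}\setminus G_n$, the value $\xi^n(t)$ is normal and $p^n(t)$ is tangent to $D$ at $w_*(t)$. These conditions persist under weak limits, so $\xi p\le0$ a.e. Since $(\xi^n,p^n)\ge0$, assertion (a) follows.

In (b), $Q_nz^n=\varepsilon_n^{-1}1_{A_n}z^n$ is bounded, so $1_{A_n}z^n\to0$. Strong convergence gives $1_{G_n}p^n\to0$ and $1_{G_n}\xi^n\to0$. Moreover $p^n=0$ on $A_n\setminus G_n$, and $\xi^n=0$ outside $A_n\cup G_n$. Thus both $(Q_nz^n,p^n)$ and $(\xi^n,z^n)$ tend to zero.

*Step 2: preparations for a state constraint of order $m$.* Let $v_n,\mu_n$ be associated with $w^n$ and $v,\mu$ with $w_*$. Put

$$\delta_n:=\Lambda p^n=\frac{v_n-v}{\tau_n},\qquad \eta_n:=\frac{\mu_n-\mu}{\tau_n}.$$

For (b) put also $\psi_n:=\Lambda z^n$ and

$$\langle\theta_n,\phi\rangle:=\frac1{\varepsilon_n}\int\psi_n\phi\,d\mu_n+\int_{(0,1)}\frac{\psi_n'\phi'}{v_n''+\varepsilon_n}\,d\mu_n,$$

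where the last integral is absent if $m=1$. The sequences $\delta_n$ and $\psi_n$ converge weakly in $W_m$, hence in $C^{m-1}([0,1])$, to limits $\delta$ and $\psi$. The functionals $\eta_n$ and $\theta_n$ represent $-\xi^n$ and $Q_nz^n$. They converge weakly in $W_m^*$ to limits $\eta$ and $\theta$. We have to prove

$$-\langle\eta,\delta\rangle\le\liminf\big(-\langle\eta_n,\delta_n\rangle\big),\qquad \langle\theta,\delta\rangle=-\langle\eta,\psi\rangle. \tag{10}$$

Since $v(0)>0$, the measures $\mu$ and $\mu_n$ are supported in a fixed interval $[\underline t,1]$ with $\underline t>0$ for large $n$. We have $\mu_n\to\mu$ in $W_m^*$, and testing with $t^m$ bounds the masses. Hence $\mu_n\to\mu$ weakly-$*$ as measures. Consequently $\Sigma$ is contained in the compact set $\Sigma_\infty$ of all limits of points $t_n\in\operatorname{supp}\mu_n$ along subsequences.

For such points $t_n\to t$ we have $v_n(t_n)=0$, so $v(t)=0$ and $\delta_n(t_n)\le0\le\delta_n(t)$. Therefore

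$$\delta=0\quad\text{on }\Sigma_\infty. \tag{11}$$

In (b) we have

$$\int\psi_n^2\,d\mu_n\le\varepsilon_n\langle\theta_n,\psi_n\rangle=o(\tau_n),\qquad\text{and hence}\quad\psi=0\text{ on }\Sigma. \tag{12}$$

Finally, complementarity gives, for every smooth $0\le\chi\le1$,

$$0\le-\langle\eta_n,\chi\delta_n\rangle=\frac1{\tau_n^2}\Big(\int\chi v_n\,d\mu+\int\chi v\,d\mu_n\Big)\le-\langle\eta_n,\delta_n\rangle. \tag{13}$$

*Step 3: $m=1$.* Both $\eta$ and $\theta$ annihilate functions that vanish near $\Sigma_\infty$. By (11) and Lemma 3, $\langle\eta,\delta\rangle=\langle\theta,\delta\rangle=0$. Together with (13) this proves the first part of (10).

Now let $\chi_k$ be the cut-off functions for $\Sigma$. For fixed $k$ the numbers

$$M_n:=\tau_n^{-1}\int\chi_k\,d\mu_n\le\underline t^{-1}\langle\eta_n,t\chi_k\rangle$$

are bounded. By (12),

$$|\langle\eta_n,\chi_k\psi\rangle|\le M_n\|\psi-\psi_n\|_\infty+\Big(\frac{M_n}{\tau_n}\int\psi_n^2\,d\mu_n\Big)^{1/2}\to0.$$

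Lemma 3 gives $\langle\eta,\psi\rangle=0$, which proves the second part of (10).

*Step 4: one touch point, $m\ge2$.* By Assumption 2, a point $t_0\in T$ has a neighborhood $N\subset(0,1]$ which is a compact interval with $N\cap Z=\{t_0\}$. If $t_0<1$ we can arrange that $N\subset(0,1)$ and $v''>0$ on $N$. If $t_0=1$ we can arrange that $v'<0$ on $N$.

By Lemma 2 and convergence in $C^1$, the function $v_n$ is strictly convex or strictly decreasing on $N$, respectively, for large $n$. It has a unique minimizer $t_n$ in $N$, and $t_n\to t_0$. The restriction of $\mu_n$ to $N$ is a mass $a_n\ge0$ at $t_n$.

Put $a:=\mu(\{t_0\})$. Testing $\eta_n$ and $\theta_n$ with a function supported in $N$ and equal to one near $t_0$ shows that the limits

$$\dot a:=\lim\frac{a_n-a}{\tau_n},\qquad \gamma:=\lim\frac{a_n\psi_n(t_n)}{\varepsilon_n}$$

exist. If $t_0=1$, then $t_n=1$. Otherwise $0=v'(t_n)+\tau_n\delta_n'(t_n)$, and therefore

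$$\frac{t_n-t_0}{\tau_n}\to-\frac{\delta'(t_0)}{v''(t_0)}.$$

In both cases, whenever $\phi_n\to\phi$ in $C^1([0,1])$,

$$\int_N\phi_n\,d\eta_n=\frac{a_n-a}{\tau_n}\phi_n(t_n)+a\,\frac{\phi_n(t_n)-\phi_n(t_0)}{\tau_n}\ \to\ \dot a\,\phi(t_0)-(\kappa\delta'\phi')(t_0). \tag{14}$$

By Lemma 2, the contribution of $N$ to $\langle\theta_n,\phi\rangle$ converges to

$$\gamma\,\phi(t_0)+(\kappa\psi'\phi')(t_0). \tag{15}$$

If $\gamma\ne0$, then $t_0\in\Sigma_\infty$, so $\delta(t_0)=0$. If $\dot a\ne0$, then $\liminf a_n/\tau_n>0$, so $\psi(t_0)=0$ by (12). If $\kappa(t_0)\ne0$, then $t_0\in\Sigma$. Thus

$$\gamma\delta=\dot a\psi=\kappa\delta=\kappa\psi=0\quad\text{at }t_0. \tag{16}$$

*Step 5: conclusion for $m\ge2$.* The functions $\delta$ and $\psi$ vanish on $\Sigma$. By Rolle's theorem, their derivatives up to order $m-1$ vanish on the set $E$ of accumulation points of $\Sigma$. Let $\chi_k$ be the cut-off functions for $E$.

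For fixed $k$, the set $Z\cap\operatorname{supp}\chi_k$ is compact and consists of touch points, which are isolated in $Z$. It is therefore finite. Choose disjoint neighborhoods of its points as in Step 4. On the rest of $\operatorname{supp}\chi_k$ the function $v$ is bounded away from zero, so $\mu$ and $\mu_n$ vanish there for large $n$. From (14) and (13) we obtain

$$-\langle\eta,\chi_k\delta\rangle=\lim_n\big(-\langle\eta_n,\chi_k\delta_n\rangle\big)\le\liminf_n\big(-\langle\eta_n,\delta_n\rangle\big).$$

From (14)–(16) we obtain

$$\langle\theta,\chi_k\delta\rangle=\sum_{t\in T}(\chi_k\kappa\delta'\psi')(t)=-\langle\eta,\chi_k\psi\rangle.$$

By Lemma 3, the limit $k\to\infty$ gives (10). ∎

**Theorem 1** *Let Assumption 1 hold and let $w_*$ be a stationary point satisfying Assumption 2. If $w^n\to w_*$ and $0<\varepsilon_n=o(\|w^n-w_*\|)$, then*

$$\|F(w^n)-V_{w^n,\varepsilon_n}(w^n-w_*)\|=o(\|w^n-w_*\|).$$

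*Proof* It suffices to show that every subsequence has a further subsequence with this property. We use the notation of Lemma 4, and write $R_n,K_n$ and $R_*,K_*$ for the operators at $w^n$ and $w_*$. Let $e^n:=(w^n-w_*)/\tau_n$.

By Lipschitz continuity we may assume $p^n\rightharpoonup p$ and $\xi^n\rightharpoonup\xi$. By compactness of $K_*$ we may assume $K_ne^n\to-h$ strongly. Subtracting the equations (6) for $w^n$ and $w_*$ gives

$$R_np^n+\xi^n=-\frac{(R_n-R_*)w_*+b_{w^n}-b_{w_*}}{\tau_n}=-K_*e^n+o(1)\to h. \tag{17}$$

Hence $R_*p+\xi=h$. By Lemma 4 (a),

$$\limsup\,(R_*p^n,p^n)=(h,p)-\liminf\,(\xi^n,p^n)\le(R_*p,p).$$

Since $R_*$ defines an equivalent inner product, $p^n\to p$ strongly. By (17), $\xi^n\to\xi$ strongly as well.

By (9), the remainder in the theorem equals $-\tau_nr^n$ with

$$r^n:=p^n+(R_n+Q_n)^{-1}K_ne^n.$$

The operators $(R_n+Q_n)^{-1}$ are self-adjoint and uniformly bounded. Therefore $r^n$, $z^n:=(R_n+Q_n)^{-1}r^n$ and $Q_nz^n=r^n-R_nz^n$ are bounded. We may assume $z^n\rightharpoonup z$ and $Q_nz^n\rightharpoonup\zeta$. Using (17),

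$$\|r^n\|^2=(p^n,Q_nz^n)+(R_np^n+K_ne^n,z^n)\to(p,\zeta)-(\xi,z).$$

The limit is zero by Lemma 4 (b). ∎

**Theorem 2** *Let the assumptions of Theorem 1 on $w_*$ hold. Suppose that there are $\Delta,M>0$ such that $V_{w,\varepsilon}$ is invertible with $\|V_{w,\varepsilon}^{-1}\|\le M$ whenever $\|w-w_*\|<\Delta$ and $0<\varepsilon<\Delta$. Then $\|w-w_*\|\le2M\|F(w)\|$ near $w_*$, and*

$$\|w-V_{w,\varepsilon}^{-1}F(w)-w_*\|=o(\|w-w_*\|)\qquad(w\to w_*), \tag{18}$$

*uniformly in $0<\varepsilon\le\|F(w)\|^2$. If $w^0$ is sufficiently close to $w_*$ in $U$, Algorithm 1 stops at $w_*$ or converges Q-superlinearly to $w_*$.*

*Proof* Let $\tau=\|w-w_*\|$. Theorem 1 with $\varepsilon=\tau^2$ gives $\tau\le M\|F(w)\|+o(\tau)$, which proves the error bound. Since $\|F(w)\|^2=O(\tau^2)$, Theorem 1 also applies to all $\varepsilon\le\|F(w)\|^2$. The left-hand side of (18) is at most $M\|F(w)-V_{w,\varepsilon}(w-w_*)\|$, so (18) holds. The last assertion follows by induction. ∎

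By Lemma 1 and its proof, the errors of $x$ and $\lambda$ in the supremum norm and those of $y$ and $u$ in $L^2$ are $O(\|w^k-w_*\|)$.

## 3 The Search Direction and Uniform Non-Singularity

By (9), the Newton equation is $(\nabla^2J(w)+Q)d=-(R_w+Q)F$ with $F=F(w)$. Let $\hat x$ be the linearized state in direction $d$. Differentiating (4) with respect to $w$ shows that $\phi_i:=\Lambda_i(d+F)$ satisfies

$$\phi_i=(s_i)_x'\hat x+\Lambda_iF\quad(i\in I_s),\qquad \phi_i'=(s_i^{[1]})_x'\hat x+(\Lambda_iF)'\quad(i\in I_2).$$

The Newton equation is therefore equivalent to the linear boundary value problem

$$\begin{aligned}
\hat x'&=H_{\lambda x}''\hat x+Bd,\qquad \hat x(0)=0,\\
\hat\lambda(t)&=\Phi''\hat x(1)+\int_t^1\big(H_{x\lambda}''\hat\lambda+H_{xx}''\hat x+H_{xw}''d\big)\,ds\\
&\quad+\sum_{i\in I_s}\int_{(t,1]}\frac{\phi_i}{\varepsilon}\,(s_i)_x'^{\,\top}d\mu_i+\sum_{i\in I_2}\int_{(t,1)}\frac{\phi_i'}{v_i''+\varepsilon}\,(s_i^{[1]})_x'^{\,\top}d\mu_i,\\
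0&=(R_w+\varepsilon^{-1}P)(d+F)+H_{wx}''\hat x+B^\top\hat\lambda.
\end{aligned}$$

Here $P(t)$ is the diagonal matrix with entry one if $i\in I_c$ and $\nu_i(w)(t)\ne0$, and zero otherwise. The adjoint $\hat\lambda$ may jump at atoms of the measures. The last equation can be solved pointwise for $d$, so the system has index one whatever the orders $m_i$ are.

To verify the non-singularity required in Theorem 2, define

$$U_*:=\{p\in U\mid p_i=0\text{ a.e. on }\{\nu_{*,i}\ne0\}\ (i\in I_c),\ \ \Lambda_ip=0\text{ on }\Sigma_i\ (i\in I_s)\},$$

$$q_*(p):=\sum_{i\in I_2}\sum_{t\in T_i}\kappa_i(t)\,(\Lambda_ip)'(t)^2\in[0,\infty].$$

**Assumption 3** $(\nabla^2J(w_*)p,p)+q_*(p)>0$ for all $p\in U_*\setminus\{0\}$.

For finitely many touch points, $q_*$ is the familiar term from semi-infinite programming and second-order optimality conditions, see Kawasaki [15], Hettich and Kortanek [10], and Bonnans and Hermant [3].

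**Theorem 3** *Let Assumption 1 hold and let $w_*$ be a stationary point satisfying Assumption 2.*

*(a) Assumption 3 implies the non-singularity hypothesis of Theorem 2. Hence Algorithm 1 converges locally Q-superlinearly.*

*(b) Assumption 3 implies that, for some $c>0$,*

$$J(w)\ge J(w_*)+c\|w-w_*\|^2\quad\text{for all }w\in C\text{ near }w_*. \tag{19}$$

*(c) Suppose that strict complementarity holds: $Z_i=\Sigma_i$ for $i\in I_s$, and $\nu_{*,i}\ne0$ a.e. on $\{w_{*,i}\in\partial D_i\}$ for $i\in I_c$. Then (19) implies Assumption 3.*

*Proof* We first note a consequence of Assumption 3. If $\|p^n\|=1$, $p^n\rightharpoonup p\in U_*$ and $\liminf\gamma_n\ge q_*(p)$, then

$$\liminf\big((\nabla^2J(w_*)p^n,p^n)+\gamma_n\big)>0. \tag{20}$$

Indeed, compactness of $K_*$ gives

$$(\nabla^2J(w_*)p^n,p^n)=(\nabla^2J(w_*)p,p)+(R_*(p^n-p),p^n-p)+o(1).$$

If $p\ne0$, then (20) follows from Assumption 3. If $p=0$, it follows from the uniform definiteness of $R_*$.

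(a) We claim that $\nabla^2J(w)+Q_{w,\varepsilon}$ is uniformly positive definite for $w$ near $w_*$ and small $\varepsilon$. Otherwise there are $w^n\to w_*$, $\varepsilon_n\to0$ and unit vectors $p^n\rightharpoonup p$ with

$$\limsup\big((\nabla^2J(w_*)p^n,p^n)+\gamma_n\big)\le0, \tag{21}$$

where $\gamma_n:=(Q_{w^n,\varepsilon_n}p^n,p^n)$. Then $\gamma_n$ is bounded, so the integrals in the first two sums of (8) tend to zero.

For $i\in I_c$, the measure of $\{\nu_i(w^n)=0,\ \nu_{*,i}\ne0\}$ tends to zero. For $i\in I_s$, the multipliers converge weakly-$*$, as in Step 2 of Lemma 4, and $\Lambda_ip^n$ converges uniformly. Hence $p\in U_*$.

Near each touch point $t<1$, the integrand in the last sum of (8) converges uniformly by Lemma 2. Keeping disjoint neighborhoods of finitely many touch points and then taking the supremum gives $\liminf\gamma_n\ge q_*(p)$. Thus (21) contradicts (20), and the claim holds. Assertion (a) now follows from

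$$V_{w,\varepsilon}^{-1}=I-(\nabla^2J(w)+Q)^{-1}K_w.$$

(b) If (19) fails, there are points $w_*+\tau_np^n\in C$ with $\tau_n\downarrow0$, $\|p^n\|=1$ and $p^n\rightharpoonup p$ for which Taylor's formula gives (21) with

$$\gamma_n:=-\frac2{\tau_n}(\nu_*,p^n)=\frac2{\tau_n}\Big(\sum_{i\in I_c}\int|\nu_{*,i}p_i^n|\,dt+\sum_{i\in I_s}\int\Lambda_ip^n\,d\mu_{*,i}\Big).$$

Here $\Lambda_ip^n\ge0$ on $\Sigma_i$, and $\gamma_n$ is bounded. Hence $p\in U_*$.

Let $i\in I_2$ and let $t<1$ be a touch point. Write $v=v_{*,i}$, $\delta_n=\Lambda_ip^n$, $\delta=\Lambda_ip$ and $h=-\delta'(t)/v''(t)$. Since $\delta_n\to\delta$ in $C^1$, feasibility gives

$$0\le(v+\tau_n\delta_n)(t+\tau_nh)=\tau_n\delta_n(t)-\tau_n^2\,\frac{\delta'(t)^2}{2v''(t)}+o(\tau_n^2).$$

Multiplying by $2\mu_{*,i}(\{t\})/\tau_n^2$ and summing over finitely many touch points shows that $\liminf\gamma_n\ge q_*(p)$. This again contradicts (20).

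(c) Let $p\in U_*$ with $q_*(p)<\infty$. We define approximations $p^k$ as follows. For $i\in I_c$, let $p_i^k=p_i$ where $|p_i|\le k$ and $\operatorname{dist}(w_{*,i},\partial D_i)\ge1/k$, and let $p_i^k=0$ elsewhere. For $i\in I_s$, let $\Lambda_ip^k=\chi_k\Lambda_ip$, with the cut-off functions for $\Sigma_i$ if $m_i=1$ and for $E_i$ if $m_i\ge2$. Then $p^k\in U_*$ and $q_*(p^k)\le q_*(p)$. By strict complementarity, Rolle's theorem and Lemma 3, $p^k\to p$.

Fix $k$ and $\eta>0$. For $i\in I_2$, only finitely many touch points $t<1$ lie in $\operatorname{supp}\chi_k$. Let $\Lambda_iz$ be a sum of smooth non-negative bumps with disjoint supports in $(0,1)$, one for each such $t$. The support of each bump meets $Z_i$ only in $t$, and near $t$ the bump has the constant value

$$\eta+\frac{(\Lambda_ip^k)'(t)^2}{2v_{*,i}''(t)}.$$

Set the other components of $z$ to zero.

Then $w_*+\tau p^k+\tau^2z\in C$ for small $\tau>0$. Near these touch points this follows by completing the square. Near a touch point $t=1$ it follows from $v_{*,i}'(1)<0$ and $\Lambda_ip^k(1)=0$. Everywhere else, either the constraint is uniformly inactive or its first-order variation vanishes.

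Since $(\nu_*,p^k)=0$ and $-2(\nu_*,z)=q_*(p^k)+O(\eta)$, inequality (19) gives

$$(\nabla^2J(w_*)p^k,p^k)+q_*(p^k)+O(\eta)\ge2c\|p^k\|^2.$$

Letting $\eta\to0$ and then $k\to\infty$ proves Assumption 3. ∎

## 4 Globalization

The set $C$ is convex and $S$ maps into $C$, so the cost $J$ can serve as a merit function. For $w\in C\cap\mathcal O$ and $F=F(w)$, equations (3) and (6) give

$$(\nabla J(w),F)=(R_wF,F)-(\nu(w),w-S(w))\ge(R_wF,F). \tag{22}$$

Thus $-F$ is a feasible direction of descent unless $w$ is stationary. We use this scaled projected gradient direction as a safeguard.

**Algorithm 2 (Global Method)**

(0) Choose $w^0\in C\cap\mathcal O$ and $\beta,\sigma\in(0,1)$. Set $k=0$.

(1) Compute $F_k=F(w^k)$. If $F_k=0$, stop.

(2) Choose $0<\varepsilon_k\le\|F_k\|^2$ and put $V_k=V_{w^k,\varepsilon_k}$. If $V_k$ is invertible, $\tilde w^k:=w^k-V_k^{-1}F_k$ lies in $\mathcal O$, and

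$$J(S(\tilde w^k))\le J(w^k)-\sigma\|F_k\|^3,$$

set $w^{k+1}=S(\tilde w^k)$ and go to (4).

(3) Find the smallest $j\in\mathbb N_0$ with

$$J(w^k-\beta^jF_k)\le J(w^k)-\sigma\beta^j(R_{w^k}F_k,F_k),$$

and set $w^{k+1}=w^k-\beta^jF_k$.

(4) Increase $k$ by one and go to (1).

The global theorem in [8] assumes uniformly bounded inverses along the iteration and concerns accumulation points if they exist. The next result needs no invertibility and proves that they exist.

**Theorem 4** *Let Assumption 1 hold. Suppose that the level set $\mathcal L:=\{w\in C\mid J(w)\le J(w^0)\}$ is bounded in $U$ and that its states stay in a compact subset of $\Omega$. Then Algorithm 2 is well defined. Either it stops at a stationary point, or $F_k\to0$, the sequence $\{w^k\}$ is relatively compact in $U$, and all its accumulation points are stationary.*

*Proof* By Lemma 1 (b) and (7), $F$ is bounded on $\mathcal L$. Hence there are $t_0\in(0,1]$ and $L>0$ such that, for $w\in\mathcal L$ and $0\le t\le t_0$, the point $w-tF$ lies in $C\cap\mathcal O$ and, by (22),

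$$J(w-tF)\le J(w)-t(R_wF,F)+\tfrac L2t^2\|F\|^2.$$

The test in step (3) therefore holds as soon as $\beta^j\le\min\{t_0,2(1-\sigma)\alpha/L\}$. All iterates remain in $\mathcal L$, and for some $c_1>0$,

$$J(w^k)-J(w^{k+1})\ge c_1\min\{\|F_k\|^2,\|F_k\|^3\}.$$

Since $J$ is bounded on $\mathcal L$, we obtain $F_k\to0$.

By Lemma 1 (b), $\{R_{w^k}\}$ is relatively compact in the supremum norm and $\{b_{w^k}\}$ is relatively compact in $U$. By (7), $\{S(w^k)\}$ is relatively compact in $U$, and so is $w^k=S(w^k)+F_k$. Every accumulation point lies in $\mathcal O$ by Lemma 1 (b), and it is a zero of $F$ by continuity. ∎

**Theorem 5** *In the situation of Theorem 4, let an accumulation point $w_*$ satisfy Assumptions 2 and 3. Then the Newton step (2) is accepted for all large $k$, and the whole sequence converges to $w_*$ Q-superlinearly in $U$.*

*Proof* Let $w^k$ be close to $w_*$ and put $\tau=\|w^k-w_*\|$. By Theorems 2 and 3, $\tilde w^k$ is defined and $\|\tilde w^k-w_*\|=o(\tau)$. Put $\omega=S(\tilde w^k)$ and $\nu=\nu(\tilde w^k)$. Lipschitz continuity gives

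$$\|\omega-w_*\|+\|\nu-\nu_*\|=o(\tau).$$

Since $\nu\in N_C(\omega)$, we have $(\nu,\omega-w_*)\ge0$. Therefore

$$J(\omega)-J(w_*)=-(\nu_*,\omega-w_*)+o(\tau^2)\le(\nu-\nu_*,\omega-w_*)+o(\tau^2)=o(\tau^2).$$

By (19), $J(w^k)-J(\omega)\ge c\tau^2-o(\tau^2)$, whereas $\|F_k\|^3=O(\tau^3)$. Hence there is a ball around $w_*$ in which the Newton step is accepted and at least halves the error. Some iterate enters this ball, and all later iterates stay in it. From then on $\|w^{k+1}-w_*\|=o(\|w^k-w_*\|)$. ∎

## 5 Examples

### 5.1 Pendulum with an obstacle

Consider the stabilized pendulum equations from [8], with position $q$ and velocity $\upsilon$, and add the angle $\vartheta$ as a state:

$$q'=\upsilon-2y_2q,\qquad \upsilon'=\begin{pmatrix}uq_2\\-a_g-uq_1\end{pmatrix}-2y_1q,\qquad \vartheta'=L:=q_1\upsilon_2-q_2\upsilon_1,$$

$$0=|q|^2-1,\qquad 0=2q^\top\upsilon.$$

We impose $\vartheta\ge\vartheta_{\min}$, start from a consistent state with $\vartheta(0)>\vartheta_{\min}$, and minimize $\Phi(x(1))+\frac12\int u^2dt$ for any smooth $\Phi\ge0$.

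On $\Omega=\{q\ne0\}$ the index is two. The variable $y_2=q^\top\upsilon/(2|q|^2)$ does not depend on $u$, and

$$w=\vartheta''=-2y_2L-a_gq_1-|q|^2u.$$

Hence Assumption 1 holds with a constraint of order two. On a level set, $u$ is bounded in $L^2$. Along solutions we have $|q|=1$, $y_2=0$ and $|\upsilon|=|L|$. So $w$ is bounded in $L^2$ and the states stay in a compact subset of $\Omega$. Theorem 4 applies to every feasible starting point.

### 5.2 Infinitely many touch points

We verify the local assumptions for the chattering solution of Robbins [17]. The problem is

$$\text{minimize}\quad\int_0^1\big(x+\tfrac12u^2\big)\,dt\quad\text{subject to}\quad x'''=u,\quad x\ge0.$$

The polynomial $1-5\rho^2-11\rho^3-11\rho^4-5\rho^5+\rho^7$ changes sign on $(0,1/3)$. Let $\rho$ be a zero in this interval and put

$$c:=\frac3{2+5\rho^2+2\rho^4}\in\big(1,\tfrac32\big),\qquad P(s):=s^2(1-s)^2\big(s^2+(c-1)s+c\rho^4(1-s)\big).$$

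Then $P^{(j)}(0)=\rho^{6-j}P^{(j)}(1)$ for $j\le4$. For $j\le2$ this is immediate. For $j=4$ it is the definition of $c$, and for $j=3$ it is the equation for $\rho$. The last factor of $P$ is positive on $[0,1]$, and $P^{(5)}(0)<0<P^{(5)}(1)$.

Define

$$h(s):=\frac{(1-\rho)^6}{720}\,P\Big(\frac{s-\rho}{1-\rho}\Big)\quad\text{on }[\rho,1],$$

and extend $h$ by $h(\rho s)=\rho^6h(s)$ and by $h=0$ for $s\le0$. Then $h$ is non-negative and of class $C^4$. We have $h^{(6)}=1$ between the knots $\rho^j$, and $h^{(5)}$ jumps downwards at each knot by a summable sequence of amounts.

Let $x_*(t):=h(\frac12-t)$, and prescribe its initial values. Then $x_*(0)>0$. Integration by parts shows that $x_*$ is stationary with multiplier $\mu_*=dt-x_*^{(6)}$, where the derivative is distributional. This measure consists of positive masses at the points $\frac12-\rho^j$, $j\ge1$, and Lebesgue measure on $[\frac12,1]$.

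Hence $E=[\frac12,1]$, and $x_*''>0$ at each of the infinitely many touch points. Assumption 2 holds, and Assumption 3 holds because $\nabla^2J=I$.

In this model $S$ is constant. Now add to the running cost any smooth function of $(t,x,x',x'')$ whose state gradient vanishes and whose state Hessian is positive semi-definite along $x_*$, treating time as a state. This preserves stationarity, the multiplier and Assumptions 1–3. The resulting problems may be non-convex, and Algorithm 1 converges locally superlinearly to a solution that has no finite switching structure.

### 5.3 The curvature term cannot be omitted

Let $x_*(t)=\frac12(t-\frac12)^2+\frac16(\frac12-t)_+^3$. With the initial values of $x_*$, consider

$$\text{minimize}\quad\tfrac12\big(x(1)-\tfrac18\big)^2+\tfrac12\int_0^1(w-1)^2dt\quad\text{subject to}\quad x''=w,\quad x\ge0.$$

The solution is $w_*=1+(\frac12-t)_+$. Its multiplier is the unit mass at $\frac12$, and $\kappa(\frac12)=1$. Assumptions 1–3 hold. With $e(t)=1-t$ we have $R_w=I$ and $K_wp=Kp:=(e,p)e$. Put

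$$\theta:=x(1)-\tfrac18=(e,w-w_*).$$

For $w$ near $w_*$, the associated multiplier is a mass $a\to1$ at a point $t_0\to\frac12$. With $e_0=(t_0-t)_+$ and $e_1=1_{[0,t_0]}$,

$$(Qp,p)=\frac a\varepsilon(e_0,p)^2+\frac a{v''(t_0)+\varepsilon}(e_1,p)^2.$$

Let $Q^0$ denote $Q$ without the second term. At $t_0=\frac12$ we have

$$\|e\|^2=\tfrac13,\quad\|e_0\|^2=\tfrac1{24},\quad\|e_1\|^2=\tfrac12,\quad(e,e_0)=\tfrac5{48},\quad(e,e_1)=\tfrac38,\quad(e_0,e_1)=\tfrac18.$$

As $w\to w_*$ and $\varepsilon\to0$, the Sherman-Morrison formula gives

$$(e,(I+Q^0)^{-1}e)\to\tfrac7{96},\qquad (e,(I+Q)^{-1}e)\to\tfrac5{72}.$$

By Theorem 1, $(e,F(w))=\frac{77}{72}\theta+o(\|w-w_*\|)$. A step of Algorithm 1 with $Q^0$ in place of $Q$ therefore produces a point $w^+$ with

$$\theta^+=\Big(1-\frac{77}{72}\cdot\frac{96}{103}\Big)\theta+o(\|w-w_*\|)=\frac\theta{309}+o(\|w-w_*\|).$$

Moreover $w^+=S(w)+(I+K+Q^0)^{-1}KF(w)$ and $\|S(w)-w_*\|\le\|e\|\,|\theta|$. These imply $\|w^+-w_*\|\le2|\theta|$. Hence, for small $\theta$, the inequality $\|w-w_*\|\le1000|\theta|$ is preserved by the iteration.

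Starting from $w_*+\tau e$ with small $\tau\ne0$, we obtain $\theta_{k+1}/\theta_k\to1/309$. Without the curvature term, convergence is thus only linear, even for a strictly convex problem with a single touch point.
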